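\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Optimal Refinement for Exact Community Recovery in Block Models with Unknown Degree Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lei and Zhu showed that, in block models with or without degree correction, sample splitting turns an approximate partition into an exact one once the expected degrees exceed a large multiple of $\log n$. We replace this condition by a necessary and sufficient one. For a positive connectivity matrix, and node activeness drawn from laws that may vary with the community and with $n$, the best possible probability of exact recovery is $e^{-\Lambda_n}+o(1)$, where $\Lambda_n$ is an explicit overlap of Poisson mixtures. A polynomial time refinement attains this probability. It knows neither the connectivity matrix nor the activeness laws, does not split the sample, and may start from any partition with a small constant weighted error. When the connectivity matrix has zeros, a second refinement succeeds if $\Lambda_n$ is below a negative power of $\log n$, and a loss of this form cannot be avoided.
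\end{abstract}

\section{Introduction}

The stochastic block model \citep{HLL83} describes a network whose nodes fall into hidden communities that determine how likely they are to be linked. The degree corrected block model \citep{KN11} also gives every node an activeness parameter, so that hubs and poorly connected nodes can share a community. This paper is about exact recovery, the task of labeling all $n$ nodes correctly from one observed network.

\citet{LZ14} gave a generic solution. They run any roughly accurate algorithm on half of the nodes, and cluster the other nodes by their edge frequencies towards the estimated communities. In both models this leads to exact recovery, provided that the activeness parameters are bounded below and the expected degrees exceed $C\log n$ for an unspecified large $C$. They left open whether such a refinement can be justified without splitting.

We determine when a generic refinement is possible, and how likely it is to succeed. The answer depends on one number $\Lambda_n$, defined in \eqref{eq:Lambda}. If labels and activeness parameters are i.i.d., no estimator succeeds with probability above $e^{-\Lambda_n}+o(1)$, even when it knows their law and the connectivity matrix (Theorem~\ref{thm:lower}). For positive connectivity matrices, a refinement without this knowledge and without splitting attains that probability (Theorem~\ref{thm:main}). Thus exact recovery is possible if and only if $\Lambda_n\to0$, and adapting to the activeness laws costs nothing, even inside the critical window. These laws need no smoothness, may have heavy tails, and may have atoms that carry only a few nodes. If zeros are allowed in the connectivity matrix, adaptation costs a power of $\log n$ in $\Lambda_n$ in the worst case (Theorem~\ref{thm:zeros} and Proposition~\ref{prop:cost}).

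Without degree correction, much is known. The sharp threshold was found by \citet{ABH16} and \citet{MNS16} for two symmetric communities, the latter with a necessary and sufficient condition, and by \citet{AS15a,AS15b} in general. Refinements with optimal error exponents appear in \citet{GMZZ17} and \citet{YP16}, and \citet{ZL18} obtained the risk up to a constant factor. Recently \citet{LWY26} and \citet{Z26} analyzed optimal refinements that reuse the whole graph.

With degree correction, \citet{ZLZ12} proved exact recovery for degrees of larger order than $\log n$. \citet{GMZZ18} found the minimax misclassification rate over assortative models, up to a factor $1+o(1)$ in the exponent. The closest recent work is \citet{A26}, which states a sufficient condition for the profile likelihood estimator in a model with Poisson edges, conjectures that it is sharp, and leaves the lower bound open. We know of no earlier necessary and sufficient condition for general degree corrected models, and of no procedure shown to attain their optimal success probability.

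\section{Background}\label{sec:background}

Fix $K\ge2$, which is known, and a symmetric nonnegative $K\times K$ matrix $B_0$ with largest entry $1$. Node $v$ has a \emph{type} $\tau_v=(g_v,\psi_v)\in[K]\times(0,1]$, consisting of its label and its activeness. The types are independent. Their laws may depend on $v$ and $n$ and may be point masses, so deterministic $g$ and $\psi$ are included. Given the types, the entries $A_{uv}=A_{vu}$, $u<v$, are independent Bernoulli variables with means $\alpha_n\psi_u\psi_vB_0(g_u,g_v)$, where $\alpha_n\le1$, and $A_{vv}=0$. The stochastic block model is the case $\psi\equiv1$.

Write $L=\log n$, $|\cdot|$ for the $\ell_1$ norm of a vector, and $d_v$ for the degree of $v$. For a labeling $z$, the \emph{profile} $N_v(z)\in\mathbb Z_+^K$ counts the neighbors of $v$ carrying each label. Put $N_v=N_v(g)$, $s_k(z)=\sum_{v:z_v=k}N_v(z)$ and $n_k(z)=\#\{v:z_v=k\}$. Let
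\[
M_j=\sum_v\EE[\psi_v\one\{g_v=j\}],\qquad M=\sum_jM_j,\qquad \rho_j=M_j/M,
\]
\[
\theta_v=\alpha_nM\psi_v,\qquad b_k=(\rho_jB_0(k,j))_{j\le K},\qquad \lambda_v=\theta_vb_{g_v}.
\]
Then $\theta_v$ is the scale of the degree of $v$, and $N_v$ is roughly a vector of independent Poisson variables with mean $\lambda_v$. Denote the mass function of such a vector by $\Po(\cdot\,;\lambda_v)$, and set
\begin{equation}\label{eq:Lambda}
f_k(x)=\sum_v\EE\big[\one\{g_v=k\}\Po(x;\lambda_v)\big],\qquad
\Lambda_n=\sum_{x\in\mathbb Z_+^K}\Big(\sum_kf_k(x)-\max_kf_k(x)\Big).
\end{equation}
In the Poisson approximation, $\Lambda_n$ is the smallest expected number of errors of a rule that labels each node from its true profile. This is the degree profile test of \citet{AS15a}, with the activeness integrated out.

To imitate the best rule we need the profiles and the functions $f_k$. Algorithm 1 supplies the profiles. It is an iterated form of the self-cross clustering suggested by \citet{LZ14}. As in their paper there are two variants: (a) for the stochastic block model and (b) for the degree corrected model. Ties and undefined expressions are resolved arbitrarily.

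\begin{center}\fbox{\parbox{5.4in}{
\begin{center}{\sf Algorithm 1: Iterated Self-Cross Clustering (SelfCross)}\end{center}
\textbf{Input:} adjacency matrix $A$; labeling $z^0$.
\begin{enumerate}
\item (a) Let $c_k=s_k(z^0)/n_k(z^0)$ and $\chi(x)=\arg\min_k|x-c_k|$.\\
(b) Let $c_k=s_k(z^0)/|s_k(z^0)|$ and $\chi(x)=\arg\min_k\big|x/|x|-c_k\big|$.
\item For $t=1,\dots,\lceil\log_2n\rceil$, set $z^t_v=\chi(N_v(z^{t-1}))$ for all $v$. Output the last iterate.
\end{enumerate}}}\end{center}

When $b_k\ne0$, put $p_k=b_k/|b_k|$. Then
\[
f_k(x)=q_k(|x|)P_k(x),\qquad q_k(d)=\sum_v\EE\big[\one\{g_v=k\}\Po(d;\theta_v|b_k|)\big],
\]
where $P_k$ is the multinomial mass function with $|x|$ trials and cell probabilities $p_k$. Normalizing a profile discards the factor $q_k$, the degree distribution of community $k$. Algorithm 2 estimates it, in the spirit of empirical Bayes \citep{R56}. The idea of using community specific degree distributions also underlies the degree generated block models of \citet{ZYM14}.

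\begin{center}\fbox{\parbox{5.4in}{
\begin{center}{\sf Algorithm 2: Empirical Bayes Refinement (BayesClust)}\end{center}
\textbf{Input:} $A$; $K$; initial algorithm $\mathcal S$.
\begin{enumerate}
\item Let $z={\sf SelfCross}(A,\mathcal S(A,K))$, $\hat p_k=s_k(z)/|s_k(z)|$ and $d_+=L^{3/2}$. Draw independent $\xi_{vk}$ uniformly from $[0,1/L]$.
\item (a) Let $d_-=0$ and $\hat w_k(d)=n_k(z)\Po(d;|s_k(z)|/n_k(z))$.\\
(b) Let $d_-=\lceil\sqrt L\rceil$. For $d_-\le d\le d_+$ put $R_d=d^{0.55}$, $T_d=\exp(d^{1/4})$ and
\[m_{k,d}(R)=\#\{v:d_v=d,\ |N_v(z)-d\hat p_k|\le R\}.\]
If $m_{k,d}(R_d)\ge T_d$ and $m_{k,d}(4R_d)\le2m_{k,d}(R_d)$, let $\hat w_k(d)=m_{k,d}(R_d)$. Otherwise let $\hat w_k(d)=L^{-2}$.
\item Keeping $\hat p,\hat w,\xi$ fixed, perform the following simultaneous update twice. If $d_v>d_+$, keep $z_v$. If $d_v<d_-$, set $z_v\leftarrow\arg\max_k\hat w_k(2d_-)$. Otherwise set
\[z_v\leftarrow\arg\max_k\ e^{\xi_{vk}}\,\hat w_k(d_v)\prod_j\hat p_{kj}^{\,N_{vj}(z)}.\]
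\item Output $\hat g=z$.
\end{enumerate}}}\end{center}

The plain degree histogram of an estimated community is not accurate enough for Step 2(b). At a given degree, one community may outnumber another by a power of $n$, and its mislabeled members may then swamp the smaller one. We therefore count only nodes near $d\hat p_k$, and accept the count only if the profiles peak there. Small groups receive a deliberately low weight. This turns out to be harmless, because the resulting shift of the decision boundary is much smaller than the fluctuation of their log likelihood ratios. The variables $\xi_{vk}$ only break near ties.

\section{Main results for positive connectivity matrices}

\paragraph{Terminology} Labelings are compared up to a permutation of the labels, and $\hat g=g$ is meant in this sense. Positive constants $c,C$ depend only on $K$, $B_0$ and the constants $\pi_0,a_0$ below, and may change from line to line. Inequalities are asserted for large $n$.

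Our assumptions are as follows.
\begin{enumerate}
\item[(B1)] Either (a) $\psi\equiv1$ and the rows of $B_0$ are distinct, or (b) the rows of $B_0$ are nonzero and no two are proportional. The matching variant of the algorithms is used.
\item[(B2)] $\min_j\rho_j\ge\pi_0$ for a constant $\pi_0>0$.
\item[(B3)] $\min_v\theta_v\ge a_0\log n$ almost surely, for an arbitrarily small constant $a_0>0$.
\item[(B4)] With probability at least $1-\delta_n$, where $\delta_n\to0$, the output $z^0$ of $\mathcal S$ satisfies $\sum_v\psi_v\one\{z^0_v\ne g_v\}\le\epsilon_0M$. Here $\epsilon_0>0$ is the constant in Lemma~\ref{lem:self}.
\end{enumerate}
Assumption B1 is the pair of separation conditions in \citet{LZ14}. The others follow from the hypotheses of either of their theorems and are weaker: the ratio of the largest to the smallest activeness may grow polynomially in $n$, and the initial error need not vanish. The errors of $\mathcal S$ may depend on $A$ in any way. Under B1--B3, a spectral method satisfies B4 (Lemma~\ref{lem:init}).

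\begin{theorem}[Optimal refinement]\label{thm:main}
Assume B1--B4 and that all entries of $B_0$ are positive. The output of \textsf{BayesClust} satisfies
\[\PP(\hat g\ne g)\le\Lambda_n+o(1).\]
If the types are identically distributed, with a law that may depend on $n$, then
\[\PP(\hat g=g)=e^{-\Lambda_n}+o(1).\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:lower}
Assume B1--B3 and identically distributed types. Zeros in $B_0$ are allowed. Every estimator $\tilde g$, including one that knows $\alpha_n$, $B_0$ and the law of the types, satisfies $\PP(\tilde g=g)\le e^{-\Lambda_n}+o(1)$.
\end{theorem}

For deterministic $(g,\psi)$, Theorem~\ref{thm:lower} applies to types sampled with replacement from the list $(g_v,\psi_v)_{v\le n}$, which leaves $\Lambda_n$ unchanged.

As an example, take two equally likely communities with a common activeness law, and let $B_0$ have diagonal entries $1$ and off-diagonal entries $b\in(0,1)$. The best rule is then a majority vote. The tail of a difference of two Poisson variables shows that exact recovery is possible if and only if
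\begin{equation}\label{eq:example}
n\,\EE\big[\theta_1^{-1/2}\exp\{-\theta_1(1-\sqrt b)^2/2\}\big]\to0 .
\end{equation}
For constant activeness this is the condition of \citet[Proposition 2.8]{MNS16}.

The following lemma takes the place of sample splitting. Algorithm 1 may leave polynomially many errors, but it finds the profile of every node of logarithmic degree to within a constant.

\begin{lemma}[Accuracy of \textsf{SelfCross}]\label{lem:self}
Assume B1--B3. There are constants $\epsilon_0,\eta,\kappa>0$ such that, with probability $1-O(n^{-1})$, the following holds for all inputs $z^0$ with $\sum_v\psi_v\one\{z_v^0\ne g_v\}\le\epsilon_0M$ at once. The output $z$ is correct outside
\[U=\{v:|N_v-\lambda_v|>\eta\theta_v\},\]
and $|N_v(z)-N_v|\le C(1+n^{-\kappa}\theta_v)$ for every $v$.
\end{lemma}

Its proof uses a weighted form of the argument that small sets span few edges, as in \citet{CO10} and \citet{YP16}.

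\section{Extension to connectivity matrices with zeros}

When $B_0$ has zeros, a single mislabeled neighbor can make a likelihood vanish. We then avoid likelihoods and return to the single linkage step of \citet{LZ14}, used here to find regions of high density as in \citet{H81}. We apply it to unnormalized profiles in the metric
\[
\Delta(x,y)=\sum_j|h(x_j)-h(y_j)|,\qquad h(t)=\sum_{i=1}^t\log(e+L/i),
\]
and we let a community consist of several components.

\begin{center}\fbox{\parbox{5.4in}{
\begin{center}{\sf Algorithm 2$'$: Refinement by Linkage (LinkClust)}\end{center}
\textbf{Input:} $A$; $K$; initial algorithm $\mathcal S$; radius $r$.
\begin{enumerate}
\item Let $z={\sf SelfCross}(A,\mathcal S(A,K))$.
\item Link $u$ and $v$ whenever $\Delta(N_u(z),N_v(z))\le r$.
\item Let $\hat g_v$ be the most frequent value of $z$ in the linkage component of $v$.
\end{enumerate}}}\end{center}

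\begin{theorem}[General connectivity matrices]\label{thm:zeros}
Assume B1--B4. There is a constant $C$ such that, for $C\log L\le r\le L/C$, the output of \textsf{LinkClust} satisfies
\[\PP(\hat g\ne g)\le e^{Cr}\Lambda_n+e^{-r/C}+\delta_n .\]
If $\min_v\theta_v\ge CL$ almost surely, then also $\PP(\hat g\ne g)\le O(n^{-1})+\delta_n$.
\end{theorem}

The last assertion gives the guarantee of both theorems of \citet{LZ14}, without splitting. With $r=C\log L$, the first gives exact recovery when $\Lambda_n\le L^{-C^2-1}$. The choice $r=(\log L)^2$ involves no model constant and works when $\Lambda_n\le\exp\{-(\log L)^3\}$. No procedure can reach the condition $\Lambda_n\to0$ in this generality.

\begin{proposition}[Cost of adaptation]\label{prop:cost}
Let $B_0=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ and $\alpha_n=L^2/n$. There is a family of laws $G_s$ for i.i.d.\ types, satisfying B1--B3 and $\Lambda_n=O(L^{-1/3})$ uniformly in $s$, such that exact recovery is possible when $s$ is known, but every estimator that does not depend on $s$ fails with probability at least $1/40$ for some $s$.
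\end{proposition}

For a fixed law of the types, our results give the threshold in closed form. The Chernoff--Hellinger divergence of \citet{AS15a} is
$D_+(\mu,\nu)=\sup_{0<t<1}\sum_j\{t\mu_j+(1-t)\nu_j-\mu_j^t\nu_j^{1-t}\}$.

\begin{corollary}[Sharp constant]\label{cor:threshold}
Assume B1, and let $\alpha_n=a\log n/n$ with $a>0$ fixed. Let the types be i.i.d.\ from a fixed law under which every label has positive probability and $\psi_1$ is bounded away from zero. Let $S_k$ be the support of $\psi_1$ given $g_1=k$, let $\mu_k=(B_0(k,j)\EE[\psi_1\one\{g_1=j\}])_{j\le K}$, and put
\[D=\min_{k\ne l}\ \min_{s\in S_k,\ s'\in S_l}D_+(s\mu_k,s'\mu_l).\]
If $aD>1$, then under B4 \textsf{LinkClust} with $r=(\log L)^2$ succeeds with probability tending to one. If $aD<1$, the success probability of every estimator tends to zero.
\end{corollary}

\section{Discussion}

\paragraph{Dependence on the activeness parameters.} The threshold conjectured by \citet{A26} depends only on the community proportions and the block means. In the Bernoulli model studied here, no such quantity can be the threshold. In example \eqref{eq:example} with a fixed activeness law, $D=s_0(1-\sqrt b)^2\,\EE\psi_1/2$, where $s_0$ is the lower end of the support. One can change $s_0$ without changing any block mean.

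\paragraph{The need for iteration.} An initial algorithm that mislabels only the neighbors of one node can give that node any profile with the same degree. A single pass of self-cross clustering therefore cannot give accurate profiles for every initial algorithm. Lemma~\ref{lem:self} answers the question of \citet{LZ14} for the iterated version.

\paragraph{Open problems.} We keep $K$ and $B_0$ fixed, and B3 excludes nodes with $\theta_v=o(\log n)$. It would be interesting to relax both restrictions and to find the best power of $\log n$ in Theorem~\ref{thm:zeros}. The cutoffs in Algorithm 2 were chosen for the asymptotic proof, and we make no claim about their performance at moderate $n$.

\section{Proof of main results}

We first collect notation and standard estimates. Labels are permuted to agree with $g$. Let $e(v,S)$ be the number of neighbors of $v$ in $S$, and $e(S)$ the number of edges inside $S$. Put $\vol S=\sum_{v\in S}\theta_v$ and $W=\alpha_nM^2=\sum_v\EE\theta_v$. By B3, $a_0nL\le W\le n^2$, and so $M\ge\sqrt n$. The probability of the edge $uv$ is at most $\theta_u\theta_v/W\le\theta_v/M$.

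By B2, the positive entries of the $b_k$ lie in $[\beta,1]$ for a constant $\beta>0$. By B1, B2 and compactness, the vectors $b_k$ in case (a), or $p_k$ in case (b), are at mutual $\ell_1$ distance at least some constant $\gamma\in(0,1]$. Fix $\eta=\beta\gamma/30$. Then, for $x\ge0$,
\begin{equation}\label{eq:ball}
|x-\lambda_v|\le3\eta\theta_v\quad\Longrightarrow\quad
\begin{cases}|x/\theta_v-b_{g_v}|\le\gamma/5&\text{in case (a)},\\ \big|x/|x|-p_{g_v}\big|\le\gamma/5&\text{in case (b)}.\end{cases}
\end{equation}
In particular, these balls are disjoint for nodes of different communities.

Let $\Omega$ be the event that $|\sum_v\psi_v\one\{g_v=j\}-M_j|\le n^{-1/5}M$ for all $j$. Bernstein's inequality gives $\PP(\Omega^c)\le e^{-cn^{1/10}}$. Conditioning on $\tau$ always refers to $\tau\in\Omega$. If $F$ is a set of bounded size, the profile $N_v^F$ that ignores neighbors in $F$ has coordinate means $(1+O(n^{-1/5}))\lambda_{vj}$. Hence, for a constant $\kappa>0$,
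\begin{equation}\label{eq:tail}
\PP(|N_v^F-\lambda_v|>\eta\theta_v/2\mid\tau)\le2Ke^{-c\theta_v}\le n^{-4\kappa}.
\end{equation}
By \eqref{eq:tail} and Chernoff bounds, there are constants $C_1,C_2$ such that with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:degrees}
\theta_v\le C_1L\ \text{ for all }v\in U,\qquad d_v\le C_2\theta_v\ \text{ for all }v,
\end{equation}
and $s_k(g)=W\rho_kb_k+O(n^{-1/5}W)$ for all $k$. Relabeling $v$ changes $s_k$ by $O(d_v)$. On the same event, therefore, every labeling $z$ satisfies
\begin{equation}\label{eq:sums}
s_k(z)=W\rho_kb_k+O\big(n^{-1/5}W+\vol\{v:z_v\ne g_v\}\big).
\end{equation}
Note also that $d_v\ge\beta\theta_v/2$ whenever $v\notin U$ and $b_{g_v}\ne0$.

We often count nodes by a property of their label, their profile and possibly a random mark. Given the types, marks are independent of each other and of $A$, with laws that depend only on the label. The \emph{mass} of such a property is
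\[\sum_{k,x}f_k(x)\,\PP(\text{a node with label $k$ and profile $x$ has the property}),\]
where the probability is over the mark. Lemma~\ref{lem:poisson} below compares counts with masses.

\subsection{Proofs for positive connectivity matrices}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:lower}, only lower bounds on $\PP(\hat g=g)$ are needed. Passing to subsequences, we may assume that $\Lambda_n$ converges. The limit may be taken finite, since otherwise there is nothing to prove. In case (a) we may also assume $n\alpha_n\le L^2$. Otherwise, with probability tending to one, $U$ is empty, every degree exceeds $d_+$, and Lemma~\ref{lem:self} gives $\hat g=g$.

Let $z$ be the labeling in Step 1. By \eqref{eq:tail} and Markov's inequality, $\vol U\le n^{-\kappa}W$ with probability tending to one. Lemma~\ref{lem:self}, \eqref{eq:degrees} and \eqref{eq:sums} then show that nodes of degree above $d_+$ are labeled correctly, and that
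\begin{equation}\label{eq:plug}
\hat p_k=p_k+O(n^{-c}),\qquad |N_v(z)-N_v|\le C\ \text{ whenever }d_v\le d_+ .
\end{equation}
In case (a), put $\underline w_k=\overline w_k=q_k$. In case (b), put
\[
\underline w_k(d)=\begin{cases}q_k(d)&\text{if }q_k(d)\ge2T_d,\\L^{-2}&\text{otherwise,}\end{cases}
\qquad\overline w_k(d)=\max\{q_k(d),L^{-2}\}.
\]
By Lemma~\ref{lem:weights} below, with probability tending to one, Step 3 labels all nodes of degree below $d_-$ correctly, and
\begin{equation}\label{eq:sandwich}
(1-CL^{-2})\underline w_k(d)\le\hat w_k(d)\le(1+CL^{-2})\overline w_k(d)\qquad(k\in[K],\ d_-\le d\le d_+).
\end{equation}
For $\Gamma\ge1$, let $\mathcal E_\Gamma$ be the set of nodes $v$ with $d_-\le d_v\le d_+$ such that, with $k=g_v$ and for some $l\ne k$,
\begin{equation}\label{eq:exposed}
e^{\xi_{vk}}\underline w_k(d_v)P_k(N_v)\le\Gamma e^{\xi_{vl}}\overline w_l(d_v)P_l(N_v).
\end{equation}
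By Lemma~\ref{lem:mass} below, $\mathcal E_\Gamma$ has bounded mass for each fixed $\Gamma$, and it has mass at most $\Lambda_n+o(1)$ for $\Gamma=\Gamma_0:=1+L^{-3/2}$.

The entries of the $p_k$ are at least $\beta$, so a bounded error in a profile changes each score by a bounded factor. By \eqref{eq:plug} and \eqref{eq:sandwich}, all errors after the first update lie in $\mathcal E_{\Gamma_1}$ for a constant $\Gamma_1$. Fix $\delta>0$. With probability at least $1-\delta$, this set has $O(1/\delta)$ elements. All profiles used in the second update are then within $O(1/\delta)$ of the true ones. So the final errors lie in $\mathcal E_{\Gamma_2}$ for a constant $\Gamma_2=\Gamma_2(\delta)\ge\Gamma_1$.

As in \citet{MNS16}, we now use the fact that doubtful nodes are not adjacent. By Lemma~\ref{lem:poisson}, $\mathcal E_{\Gamma_2}$ spans no edge with probability tending to one. Its members then have no neighbor in $\mathcal E_{\Gamma_1}$, and so the second update uses their exact profiles. By \eqref{eq:plug} and \eqref{eq:sandwich}, such a node can be mislabeled only if it belongs to $\mathcal E_{\Gamma_0}$. Since $\delta$ is arbitrary,
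\[\PP(\hat g\ne g)\le\PP(\mathcal E_{\Gamma_0}\ne\emptyset)+o(1).\]
The first claim follows from Markov's inequality. The second follows from the Poisson limit in Lemma~\ref{lem:poisson}, along a subsequence on which the mass of $\mathcal E_{\Gamma_0}$ converges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Condition on $\tau$. By \eqref{eq:sums}, if $\epsilon_0$ is small then $|c_k/(n\alpha_n)-b_k|\le\gamma/5$ in case (a), and $|c_k-p_k|\le\gamma/5$ in case (b). By \eqref{eq:ball}, $\chi(x)=g_v$ whenever $|x-\lambda_v|\le3\eta\theta_v$. Let $\mathcal M_t$ be the set of errors of $z^t$. Since $|N_v(z^t)-N_v|\le2e(v,\mathcal M_t)$, we get
\begin{equation}\label{eq:recursion}
\mathcal M_{t+1}\subseteq U\cup\{v:e(v,\mathcal M_t)>\eta\theta_v\}.
\end{equation}

We first bound $e(v,U)$. Let $m=\lceil2/\kappa\rceil$ and $F=\{v,u_1,\dots,u_m\}$, with all nodes distinct. If every $u_i$ lies in $U$, then the event in \eqref{eq:tail} occurs for every $u_i$. These $m$ events are independent of each other and of the edges inside $F$. So the $m$th factorial moment of $e(v,U)$ is at most $(2\theta_vn^{-4\kappa})^m$. By Markov's inequality and a union bound, with probability $1-O(n^{-2})$,
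\begin{equation}\label{eq:fewU}
e(v,U)\le m+n^{-\kappa}\theta_v\le\eta\theta_v/2\quad\text{for all }v.
\end{equation}

Next, if $\vol S\le\epsilon_1W$, then $e(S)$ has mean at most $\epsilon_1\vol S$. For a small constant $\epsilon_1$, the Chernoff bound and B3 give
\[
\PP\big(e(S)>\eta\vol S/20\mid\tau\big)\le(20e\epsilon_1/\eta)^{\eta\vol S/20}\le n^{-3\#S}.
\]
Thus, with probability $1-O(n^{-2})$, every such set has $e(S)\le\eta\vol S/20$.

Now let $\vol S\le\epsilon_0W$ and $S'=\{v:e(v,S)>\eta\theta_v/2\}$. By \eqref{eq:degrees}, $(\eta/2)\vol S'\le C_2\vol S$, so $\vol(S\cup S')\le\epsilon_1W$ if $\epsilon_0$ is small. Therefore
\[
\frac\eta2\vol S'\le2e(S\cup S')\le\frac\eta{10}(\vol S+\vol S'),
\]
that is, $\vol S'\le\vol S/4$. By \eqref{eq:recursion} and \eqref{eq:fewU}, $\vol(\mathcal M_t\setminus U)$ shrinks by a factor of $4$ in each round. At the end it is at most $\epsilon_0W/n^2<a_0L$, so the set is empty. The bound on the profiles follows from \eqref{eq:fewU}. None of the events used depends on $z^0$.
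\end{proof}

The next lemma does not require $B_0$ to be positive.

\begin{lemma}[Poisson approximation]\label{lem:poisson}
Assume B1--B3 and fix $m$. For distinct nodes $v_1,\dots,v_m$ and $|x_i|\le L^{3/2}$,
\begin{equation}\label{eq:local}
\PP(N_{v_i}=x_i\text{ for all }i\mid\tau)=(1+O(n^{-1/6}))\prod_i\Po(x_i;\lambda_{v_i})+O(e^{-cL^2}).
\end{equation}
Let $X$ count the nodes with a property of mass $\mu$ that implies $d_v\le L^{3/2}$. Then
\[\EE X=(1+O(n^{-1/6}))\mu+O(n^{-2}),\qquad\operatorname{Var}X=O(\mu+n^{-1/6}\mu^2+n^{-2}).\]
The expected number of edges between counted nodes is $O(n^{-1/6}\mu^2+n^{-2})$. If the types are identically distributed and $\mu\to\ell<\infty$, then $X$ converges in law to a Poisson variable with mean $\ell$.
\end{lemma}

\begin{proof}
A node with $\lambda_{v_i}=0$ is isolated and can be dropped. If another node has $\theta_{v_i}>L^2$, both the probability and the product in \eqref{eq:local} are $O(e^{-cL^2})$. Otherwise, every edge at a node $v_i$ has probability at most $L^2n^{-1/2}$.

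With $F=\{v_1,\dots,v_m\}$, the coordinates of the vectors $N^F_{v_i}$ are independent. A coordinate with $\lambda_{v_ij}=0$ vanishes. Any other is a sum of Bernoulli variables with means $a_u$ and total mean $\lambda'=(1+O(n^{-1/5}))\lambda_{v_ij}\in[cL,2L^2]$. It equals $t\le L^{3/2}$ with probability
\[
\frac1{t!}\sum_{u_1,\dots,u_t\text{ distinct}}a_{u_1}\cdots a_{u_t}\prod_{u\notin\{u_1,\dots,u_t\}}(1-a_u).
\]
The last product is $e^{-\lambda'}(1+O(L^4n^{-1/2}))$. Allowing repeated indices changes $\sum a_{u_1}\cdots a_{u_t}$ to $(\lambda')^t$, with relative error $O(t^2\max_ua_u/\lambda')$. So the probability is $(1+O(n^{-1/6}))\Po(t;\lambda_{v_ij})$. This accounts for the configuration with no edge inside $F$.

Each possible edge inside $F$ has probability at most $L^2n^{-1/2}$. Its presence lowers two target coordinates by one, which multiplies the Poisson product by at most $(L^{3/2}/cL)^2$. Configurations with such an edge thus contribute $O(n^{-1/6})$ times the product. This proves \eqref{eq:local}.

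Now average over the independent types and the marks, using $\PP(\Omega^c)\le e^{-cL^2}$. The cases $m=1,2$ give the mean, the variance and the bound on edges. For identically distributed types, the $m$th factorial moment of $X$ tends to $\ell^m$ for every $m$, which gives the Poisson limit.
\end{proof}

The next two lemmas are stated in the setting of the proof of Theorem~\ref{thm:main}, where $\Lambda_n$ is bounded.

\begin{lemma}[Accuracy of the weights]\label{lem:weights}
With probability tending to one, \eqref{eq:sandwich} holds and every node of degree below $d_-$ has label $\arg\max_k\hat w_k(2d_-)$.
\end{lemma}

\begin{proof}
In case (a), $n_k(z)$ and $|s_k(z)|/n_k(z)$ estimate $n\rho_k$ and $n\alpha_n|b_k|\le L^2$ with relative error $O(n^{-c})$. Hence $\hat w_k(d)=(1+O(L^2n^{-c}))q_k(d)$ for $d\le d_+$, as required.

In case (b), fix $k$ and $d$, and write $R=R_d$, $T=T_d$, $q=q_k(d)$ and $m(\cdot)=m_{k,d}(\cdot)$. Since $d\ge\sqrt L$, both $T$ and $\exp(cd^{0.1})$ exceed every power of $L$. Each estimate of a count below fails with probability $O(L^{-2})$, by Lemma~\ref{lem:poisson} and the inequality of Markov or Chebyshev. This allows a union bound over the $O(L^{3/2})$ pairs $(k,d)$.

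Let $\mathcal B(R')=\{x:|x|=d,\ |x-dp_k|\le R'\}$. By \eqref{eq:plug}, there is a constant $C_0$ such that $m(R')$ counts all nodes with true profile in $\mathcal B(R'-C_0)$, and only nodes with true profile in $\mathcal B(R'+C_0)$. We use the four radii $R\pm C_0$ and $4R\pm C_0$.

\emph{Nodes of community $k$.} By Hoeffding's inequality, each of the four balls has $P_k$-probability $1-O(\exp(-cd^{0.1}))$. If $q\ge\sqrt T$, each ball therefore contains $(1+O(L^{-2}))q$ nodes of community $k$. If $q<\sqrt T$, each contains at most $T/2$.

\emph{Other nodes.} For $l\ne k$, choose $i,j$ with $p_{li}\ge p_{ki}+c$ and $p_{lj}\le p_{kj}$. Inside $\mathcal B(4R)$, moving one unit from coordinate $j$ to coordinate $i$ multiplies $P_l(x)$ by
\[
\frac{x_j}{x_i+1}\frac{p_{li}}{p_{lj}}=(1+o(1))\frac{p_{kj}p_{li}}{p_{ki}p_{lj}}\ge1+c/2 .
\]
Moving $\lfloor R\rfloor$ units maps $\mathcal B(R+C_0)$ injectively into $\mathcal B(4R-C_0)$. So if the other communities have mass $\mu$ in the first ball, they have mass at least $e^{cR}\mu$ in the second. Their number in the first ball is at most $L^2\max(\mu,1)$. If $\mu>1$, their number in the second is at least $e^{cR}\mu/2$. In either case they contribute at most
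\[\max\{L^2,\ 2L^2e^{-cR}m(4R)\}\]
to $m(R)$. If the test in Step 2(b) is passed, this is at most $L^{-2}m(R)$. Community $k$ then contributes more than $T/2$, so $q\ge\sqrt T$ and $\hat w_k(d)=(1+O(L^{-2}))q$. Also $\hat w_k(d)\ge T\ge L^{-2}$. Thus \eqref{eq:sandwich} holds when the test is passed.

\emph{Large groups pass the test.} Let $q\ge2T$. By Stirling's formula, $P_k(x)\ge\exp(-Cd^{0.1})$ on $\mathcal B(4R+C_0)$, and so $f_k(x)>\Lambda_n$ there. By \eqref{eq:Lambda}, $k$ must maximize $f_\cdot(x)$ throughout this ball, and the other communities have mass at most $\Lambda_n$ in it. They have at most $L^2$ nodes there, so the test is passed. A failed test therefore implies $q<2T$ and $\hat w_k(d)=L^{-2}=\underline w_k(d)$. This completes the proof of \eqref{eq:sandwich}.

\emph{Low degrees.} A community with $\sum_{d<d_-}q_k(d)<1/L$ has no node of degree below $d_-$, with probability tending to one. Suppose that community $k$ has $\sum_{d<d_-}q_k(d)\ge1/L$. By B3, $q_k(2d_-)\ge(\beta a_0L/2d_-)^{d_-}q_k(d)$ for $d<d_-$, and hence $q_k(2d_-)\ge L^{d_-/3}$. For $l\ne k$, a single point $x$ with $|x|=2d_-$ gives
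\[\beta^{2d_-}\min\{q_k(2d_-),q_l(2d_-)\}\le\Lambda_n .\]
So $q_l(2d_-)\le C^{d_-}$, and by \eqref{eq:sandwich} the maximizer of $\hat w_\cdot(2d_-)$ is $k$.
\end{proof}

\begin{lemma}[Mass of the doubtful nodes]\label{lem:mass}
Uniformly over bounded $\Gamma\ge1$, the mass of $\mathcal E_\Gamma$ is at most $\Lambda_n\{1+C\Gamma\min(1,L\log\Gamma)\}+o(1)$.
\end{lemma}

\begin{proof}
For a profile $x$ and a mark $\xi$, let $k^\xi$ maximize $e^{\xi_k}f_k(x)$. Since $\max_kf_k\le e^{1/L}f_{k^\xi}$, we have $\sum_{k\ne k^\xi}f_k\le e^{1/L}(\sum_kf_k-\max_kf_k)$. So labels $k\ne k^\xi$ contribute mass at most $e^{1/L}\Lambda_n$. It remains to treat $k=k^\xi$ when \eqref{eq:exposed} holds for a given $l\ne k$. Write $d=|x|$. There are three cases, and only the first occurs in the stochastic block model.

\emph{Case 1: $\underline w_k(d)=q_k(d)$ and $\overline w_l(d)=q_l(d)$.} Then $1\le e^{\xi_k-\xi_l}f_k(x)/f_l(x)\le\Gamma$. This has probability at most $\min(1,L\log\Gamma)$ over $\xi$, and it forces $f_k\le2\Gamma\min(f_k,f_l)$. As $\sum_x\min(f_k,f_l)\le\Lambda_n$, the mass is at most $2\Gamma\min(1,L\log\Gamma)\Lambda_n$.

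\emph{Case 2: $q_l(d)<L^{-2}$.} If $q_k(d)\ge2T_d$, then $f_k(x)\le2\Gamma L^{-2}P_l(x)$, which sums to at most $2\Gamma L^{-2}d_+=o(1)$. Otherwise $P_k(x)\le2\Gamma P_l(x)$, and the mass at degree $d$ is at most
\[2T_d\sqrt{2\Gamma}\sum_{|x|=d}\sqrt{P_k(x)P_l(x)}\le2T_d\sqrt{2\Gamma}\,e^{-cd}.\]
The sum of these bounds over $d\ge d_-$ is $o(1)$.

\emph{Case 3: $q_l(d)\ge L^{-2}$ and $q_k(d)<2T_d$.} Now $e^{-1}\le f_k(x)/f_l(x)\le4\Gamma L^2T_d$. Thus $Z=\log(P_k(x)/P_l(x))$ lies in $[u,u+2d^{1/4}]$, where $u=\log(q_l(d)/q_k(d))-1$.

Under $P_k$, $Z$ is a sum of $d$ i.i.d.\ variables that are bounded by $C$ and have variance $\sigma^2\ge c$. For such sums, Cram\'er's moderate deviation theorem states that $P_k(Z\le\EE Z+t\sigma\sqrt d)=(1+o(1))\Phi(t)$, uniformly over these laws and over $|t|\le2d^{1/7}$ \citep[Chapter 3]{SS91}. Here $\Phi$ is the standard normal distribution function, and by its continuity the same holds with strict inequality. Write $u=\EE Z+t\sigma\sqrt d$. If $|t|\le d^{1/7}$, then $\Phi(t+2d^{-1/4}/\sigma)=(1+o(1))\Phi(t)$, because $1/7<1/4$. If $|t|>d^{1/7}$, Bernstein's inequality bounds the probability of the interval by $\exp(-d^{2/7}/3)$. Hence, uniformly in $u$,
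\[
P_k(u\le Z\le u+2d^{1/4})\le o(1)\,P_k(Z<u)+\exp(-d^{2/7}/3).
\]
Multiply by $q_k(d)<2\exp(d^{1/4})$ and sum over $d$. Since $Z<u$ implies $f_k<f_l$, the first terms sum to $o(1)\Lambda_n$. Since $2/7>1/4$, the second terms sum to $o(1)$.
\end{proof}

We end this subsection by showing that B4 can always be met. The method is a degree normalized form of those in \citet{LR15} and \citet{GMZZ18}.

\begin{lemma}[An initial algorithm]\label{lem:init}
Under B1--B3, a polynomial time algorithm given only $A$ and $K$ satisfies B4 with $\delta_n=O(n^{-1})$.
\end{lemma}

\begin{proof}
Condition on $\tau$ and consider case (b). Let $\hat\theta_v=\max(d_v,L)$. On the event \eqref{eq:degrees}, $\hat\theta_v\asymp\theta_v$ for all $v$. Let $\Theta,\hat\Theta$ be the corresponding diagonal matrices, and let $\bar A_{uv}=\alpha_n\psi_u\psi_vB_0(g_u,g_v)$, a matrix of rank at most $K$.

A symmetric matrix $X$ with independent centered entries bounded by $\sigma_*$, and row sums of variances at most $\sigma^2$, satisfies $\PP(\|X\|>C\sigma+t)\le n\exp(-ct^2/\sigma_*^2)$ \citep[Corollary 3.12 and Remark 3.13]{BvH16}. Apply this to the off-diagonal part of $\Theta^{-1/2}(A-\bar A)\Theta^{-1/2}$, for which $\sigma_*\le1/(a_0L)$ and $\sigma^2\le n/W\le1/(a_0L)$. The diagonal entries are at most $1/W$ in size. So the norm is $O(L^{-1/2})$ with probability $1-O(n^{-1})$.

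Let $Q=\hat\Theta^{-1/2}\bar A\hat\Theta^{-1/2}$, and let $\hat Q$ be a best rank $K$ approximation of $\hat\Theta^{-1/2}A\hat\Theta^{-1/2}$. Their difference has rank at most $2K$ and norm $O(L^{-1/2})$, so $\|\hat Q-Q\|_F^2\le C/L$. Row $v$ of $Q$ has squared Euclidean norm of order $\theta_v/W$. Its normalization $y_v$ depends only on $g_v$, and the $K$ values are separated by a constant, by B1, B2 and compactness. The normalized rows $\hat y_v$ of $\hat Q$ therefore satisfy $\sum_v\hat\theta_v\|\hat y_v-y_v\|_2^2\le CW/L$.

Apply weighted $K$-means to the $\hat y_v$, with weights $\hat\theta_v$ and centers chosen among the data points. This takes polynomial time and is optimal up to a constant factor. The nodes whose center is farther from $y_v$ than a third of the separation then have volume $O(W/L)$. Among the remaining nodes every community is represented, and different communities have different centers. So these nodes are labeled correctly. In case (a), use $\hat\theta_v=\max(L,\max_ud_u)$, and multiply the rows by $\sqrt n$ instead of normalizing them.
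\end{proof}

\subsection{Proof of the converse}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give the estimator two kinds of extra information. First, we reveal the labels of the first $\lceil n^{2/3}\rceil$ nodes. Each label has probability at least $M_j/n\ge\pi_0n^{-1/2}$, so with probability tending to one all labels appear, and the permutation is fixed. Second, to break ties, we reveal independent marks $\zeta_v\sim\mathcal N(L^{-1}\mathbf e_{g_v},I_K)$, where $\mathbf e_k$ is the $k$th unit vector. It suffices to bound the probability that $g$ maximizes the resulting posterior $\Pi$.

Call $v$ \emph{bad} if $d_v\le L^{3/2}$ and, with $k=g_v$ and for some $l$,
\[e^{\zeta_{vl}/L}f_l(N_v)>(1+n^{-1/7})\,e^{\zeta_{vk}/L}f_k(N_v).\]

\emph{A bad node defeats the posterior mode.} Let $v$ be unrevealed, with $d_v\le L^{3/2}$. Let $\Omega_v\supseteq\Omega$ be the event that the other types can be completed to a point of $\Omega$. Fix such types. If $v$ has label $k$ and $\theta_v=\theta\le L^2$, the probability of the observed row of $A$ is
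\[
(1+O(n^{-1/6}))\,\Po(N_v;\theta b_k)\,\Xi,\qquad \Xi=\prod_jN_{vj}!\prod_{u:A_{uv}=1}\frac{\psi_u}{M_{g_u}} .
\]
The same formula is exact if $b_k=0$. If $\theta>L^2$ and $b_k\ne0$, the probability is at most $\theta^{d_v}e^{-\beta\theta/2}\,\Xi\le e^{-cL^2}\Xi$. The factor $\Xi$ does not involve the type of $v$. So the conditional probability of $g_v=k$, given the data and the other types, is proportional to
\begin{equation}\label{eq:posterior}
e^{\zeta_{vk}/L}\big\{(1+O(n^{-1/6}))f_k(N_v)+O(e^{-cL^2})\big\}.
\end{equation}
With probability tending to one, every node of degree at most $L^{3/2}$ has $f_{g_v}(N_v)\ge1/n$, by Lemma~\ref{lem:poisson}. With probability tending to one we also have $\Pi(g,\Omega)\ge(1-1/n)\Pi(g)$, by Markov's inequality applied to the conditional probability of $\Omega^c$ given the data and $g$. If $v$ is bad and $g'$ changes its label to $l$, integrating \eqref{eq:posterior} over $\Omega_v$ then gives
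\[\Pi(g')\ge(1+n^{-1/7}/2)\,\Pi(g,\Omega_v)>\Pi(g).\]

\emph{The mass of bad nodes.} Fix $x$ with $|x|\le L^{3/2}$, and let $\omega(x)=\sum_kf_k(x)-\max_kf_k(x)$. Obtain $\tilde f$ from $f_\cdot(x)$ by lowering its largest entry to the second largest. Then $\sum_k\tilde f_k-\max_k\tilde f_k=\omega(x)\ge\max_k\tilde f_k$. For a standard normal mark, with probability $1-O(Ln^{-1/7})$, all but one of the labels with $f_k(x)>0$ would be bad. Each actual law of the mark is within $1/L$ of the standard normal law in total variation. So the mass of bad nodes at $x$ is at least
\[\sum_k\tilde f_k\,\PP(\text{bad}\mid k,x)\ge(1-o(1))\,\omega(x).\]
The points with $|x|>L^{3/2}$ contribute $o(1)$ to $\Lambda_n$. Indeed, by \eqref{eq:ball} a single rule is correct whenever $|x-\lambda_v|\le\eta\theta_v$. A Poisson vector with mean $\lambda_v$ violates this and has $|x|>L^{3/2}$ with probability at most $\exp(-cL^{3/2})$. So bad nodes have mass at least $(1-o(1))\Lambda_n-o(1)$.

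Pass to a subsequence on which $\Lambda_n\to\Lambda\in(0,\infty]$, the case $\Lambda=0$ being trivial, and fix $0<\ell<\Lambda$. Thin the bad nodes by independent coins so that their mass is $\ell$. By Lemma~\ref{lem:poisson}, one of them remains with probability $1-e^{-\ell}+o(1)$. The probability that a revealed one remains is $o(1)$. So the success probability is at most $e^{-\ell}+o(1)$, and we let $\ell\uparrow\Lambda$.
\end{proof}

\subsection{Proofs for connectivity matrices with zeros}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
We intersect all events with those of B4, Lemma~\ref{lem:self} and \eqref{eq:degrees}, at a cost of $\delta_n+O(n^{-1})$. Write $Y_v=N_v(z)$, and note that $|x-y|\le\Delta(x,y)\le|x-y|\log(e+L)$.

\emph{Links between communities.} If $v\notin U$, then $|Y_v-\lambda_v|\le2\eta\theta_v$. By \eqref{eq:ball}, two nodes outside $U$ with different labels have $|Y_u-Y_v|>\eta a_0L\ge r$, and are not linked. If $\min_v\theta_v>C_1L$, then $U$ is empty, and the last assertion of the theorem follows.

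In general, a link between communities has an endpoint in $U$, so both endpoints have degree $O(L)$. Both are therefore \emph{light}, meaning that $\theta_v\le C_3L$ for a suitable constant $C_3\ge\max(C_1,1)$. (In case (a), all $\theta_v$ are equal.) Light nodes have $\Delta(Y_v,N_v)=O(\log L)$. The true profiles $x,y$ of the endpoints thus satisfy $\Delta(x,y)\le2r$.

For $\lambda\le C_3L$ we have $\Po(t;\lambda)\le(e+L/t)^{1+\log C_3}\Po(t-1;\lambda)$. So a light node has $\Po(x;\lambda_v)\le e^{O(r)}\Po(x\wedge y;\lambda_v)$, where $x\wedge y$ is the coordinatewise minimum, and likewise for $y$. By \eqref{eq:local} with $m=1$, the probability that there are light nodes with labels $k\ne l$ and profiles $x,y$ is at most
\[
e^{O(r)}\min\{f_k(x\wedge y),f_l(x\wedge y)\}+O(n^{-2})\le e^{O(r)}\Lambda_n+O(n^{-2}).
\]
There are $L^{O(1)}$ choices of $(k,l,x,y)$. So, except with probability $e^{O(r)}\Lambda_n+O(n^{-1})$, each component lies within one community.

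\emph{The vote.} Condition on $\tau$, and divide the light nodes into $O(L)$ bins according to $(g_v,\lfloor\theta_v\rfloor)$. Call a bin \emph{large} if it has more than $n^{3\kappa}$ nodes. By \eqref{eq:tail} and Markov's inequality, except with probability $O(Ln^{-\kappa})$, the set $U$ contains less than half of each large bin and no node of any other bin. Nodes that are not light are also outside $U$. Hence the vote is correct provided that each large bin lies within one component.

\emph{Large bins are connected.} Fix a large bin $(k,s)$ with $m$ nodes. Put $\nu=sb_k$ and $\phi=\Po(\cdot\,;\nu)$. For its nodes, $\Po(x;\lambda_v)\asymp\phi(x)$ when $|x|=O(L)$. Let $t=c_1r$ for a small constant $c_1$, so that $t\le\kappa L$, and define
\[H=\{x:m\phi(x)\ge e^t\}.\]
This set contains the mode $\lfloor\nu\rfloor$, and its points have $|x|=O(L)$. It is connected by unit steps, because moving a coordinate towards its mode does not decrease $\phi$. By \eqref{eq:local} for one and two nodes, and the inequalities of Chebyshev and Markov, the following holds except with probability $L^{O(1)}(e^{-t}+n^{-1/6})$. Every point of $H$ is the profile of a node in the bin, and every node in the bin has $m\phi(N_v)\ge e^{-t}$.

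Start from the profile $x$ of a node in the bin. As long as $x\notin H$, we have $0<\phi(x)\le n^{-2\kappa}$. By Stirling's formula, some coordinate $j$ has $\nu_j\asymp L$ and $|x_j-\nu_j|\ge c\nu_j$. Move it one step towards $\nu_j$. A downward step has $\Delta$-length $O(1)$ and raises $\log\phi$ by $\log(x_j/\nu_j)\ge c$. An upward step raises $\log\phi$ by $\log(\nu_j/(x_j+1))\ge c$, and its length $\log(e+L/(x_j+1))$ is at most this gain plus $O(1)$. So each length is at most a constant times the gain. The total gain before the last step is below $2t$. We therefore reach $H$ within distance $O(t+\log L)$, which is at most $r/2$ if $c_1$ is small and $r/\log L$ is large.

Replacing true profiles by the $Y_v$ adds $O(\log L)$ to each distance. So every node of the bin is linked to a node of the bin with profile in $H$, and the latter nodes lie in one component. Adding the exceptional probabilities and taking $C$ large proves the theorem.
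\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Let $J=[L/10,L/5]$. For $s\in J$, the law $G_s$ gives probability $1/n$ to the type $(1,s/L^2)$, and probability $e^{t/2}\,dt/(nL)$ to the types $(2,t/L^2)$, $t\in J$. Call these types \emph{exceptional}. The remaining probability is divided equally between $(1,1)$ and $(2,1)$. Then $M/n$ and $2\rho_j$ are $1+O(n^{-9/10})$, and B1--B3 hold.

The function $f_1$ is supported on the points $(0,d)$. Up to terms of total mass $O(n^{-1})$, only exceptional types contribute to $\min(f_1,f_2)$. Their part of $f_1$ is a Poisson mass function with mean $s/2+o(1)$. Their part of $f_2(0,d)$ is at most $(1+o(1))L^{-1}\int_0^\infty\Po(d;t/2)\,dt\le3/L$. Splitting at $|d-s/2|=L^{2/3}$ and using Chebyshev's inequality gives $\Lambda_n=O(L^{-1/3})$.

Call an exceptional node \emph{hidden} if it has no neighbor of type $(1,1)$. With probability tending to one, the degrees identify the exceptional nodes, and Lemmas~\ref{lem:self} and~\ref{lem:init} recover the other labels, community 1 being the one without internal edges. If $s$ is known, give an exceptional node label 1 exactly when it is hidden and its degree is within $L^{2/3}$ of $s/2$. The same computation bounds the failure probability by $O(L^{-1/3})$.

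Now draw $s$ uniformly from $J$. With probability $e^{-1}+o(1)$, exactly one exceptional node has label 1, and it is necessarily hidden. Given this, the expected number of hidden nodes with label 2 is $0.1+o(1)$. So with probability at least $0.9/e-o(1)$, there is exactly one hidden node $v$, and all other exceptional nodes have label 2. For each $v$, this event is determined by $A$, $\psi$ and the labels other than $g_v$. Let $t=L^2\psi_v$, and let $n'$ be the number of nodes of type $(1,1)$, which is $n/2+O(n^{2/3})$ with probability tending to one. Given $A$, $\psi$ and the other labels, the odds of $g_v=1$ against $g_v=2$ are
\[\frac{10/(nL)}{e^{t/2}(1-t/n)^{n'}/(nL)}=10+o(1).\]
An estimator is correct for at most one of the two values. Its failure probability, averaged over $s$, is thus at least $0.9/(11e)-o(1)>1/40$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
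Here $\lambda_v=aL\psi_v\mu_{g_v}$. Let $I(y;\nu)=\sum_j\{y_j\log(y_j/\nu_j)-y_j+\nu_j\}$ and fix a large $R$. By Stirling's formula, $\Po(x;aLs\mu_k)=n^{-I(x/L;as\mu_k)+o(1)}$, uniformly over $s\in S_k$ and over $x$ with $|x|\le RL$ that vanish off the support of $\mu_k$. The exponent is uniformly continuous in $(x/L,s)$. By compactness, the neighborhoods of a fixed radius around the points of $S_k$ have probabilities bounded below. Hence, for these $x$,
\[f_k(x)=n^{1-\min_{s\in S_k}I(x/L;\,as\mu_k)+o(1)}.\]
There are $L^{O(1)}$ such points, and the points with $|x|>RL$ are negligible if $R$ is large. Moreover, $\Lambda_n\asymp\sum_{k<l}\sum_x\min(f_k(x),f_l(x))$.

Over $y$ supported on the common support of $\mu$ and $\nu$, the function $tI(y;\mu)+(1-t)I(y;\nu)$ is minimized at $y_j=\mu_j^t\nu_j^{1-t}$. The minimax theorem then gives $\min_y\max\{I(y;\mu),I(y;\nu)\}=D_+(\mu,\nu)$. Therefore $\Lambda_n=n^{1-aD+o(1)}$, and Theorems~\ref{thm:zeros} and~\ref{thm:lower} give the two claims.
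\end{proof}

\end{document}
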